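# POOLING APPROXIMATE POSTERIORS: HOW LARGE A LITERATURE CAN A NORMALITY CHECK SUPPORT?

Claude

*Autonomous unpublished manuscript*

Andrews and Shapiro (2026) advise an analyst to report a normal approximation when it lies within $\tau$ of the posterior in the signed Kolmogorov metric, and to report the posterior otherwise. A reader of one such report has regret at most of order $\tau$. I ask how many such reports a reader can pool. With unrestricted posteriors, two independent studies can produce nearly maximal expected regret, however small $\tau$ is. The number of studies needed has exact order $\tau^{-1/2}$ for unimodal posteriors and $\tau^{-2/3}$ for log-concave posteriors. Both orders are squared when every study is certain to pass. The gap arises because the check selects which departures from normality are published, and it can make checking much worse than not checking. A randomized procedure corrects the selection and controls regret without shape restrictions.

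KEYWORDS: Statistical communication, meta-analysis, signed Kolmogorov distance, Bayes plausibility.

## 1. INTRODUCTION

FEW DECISIONS REST on a single study. One attraction of reporting posterior distributions is that independent studies are easy to combine: the reader multiplies the posteriors and divides out the repeated prior. With normal reports and a diffuse prior, this is inverse-variance weighting.

Andrews and Shapiro (2026), henceforth AS, study an analyst who reports an approximate posterior to readers who take it as exact. They show that, for a broad class of decision problems, the readers' regret is governed by the signed Kolmogorov (SK) distance between the report and the posterior. They therefore propose a check. The analyst reports a point estimate and standard error if the implied normal distribution is within a threshold $\tau$ of the posterior, and reports the posterior if it is not.

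Suppose that every analyst follows this advice. How many of the resulting reports can a reader safely pool? A natural guess is $\tau^{-2}$: each report may be off center by about $\tau$ standard errors, and pooling $k$ studies shrinks the standard error by a factor $\sqrt k$. I show that this guess is too optimistic for three separate reasons.

First, the SK metric does not see the fine structure of a posterior, and a bias shared by all studies can be hidden in that structure. Without further restrictions, no positive threshold protects a reader of two studies.

Second, shape restrictions limit the fine structure only partly. A posterior that passes the check can have a density error of order $\tau^{1/2}$ if it is unimodal, and $\tau^{2/3}$ if it is log-concave. When all studies are certain to pass, pooling breaks down at $\tau^{-1}$ and $\tau^{-4/3}$ studies, respectively. No other rule for combining the reports improves these orders.

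Third, the check selects. The departures from normality in passing studies are suppressed, while those in failing studies are published. Departures that would have canceled can then add up, and breakdown arrives at $\tau^{-1/2}$ and $\tau^{-2/3}$ studies. There are literatures in which always reporting the normal is almost harmless, but following the check produces almost the largest possible regret.

The analysis suggests a repair. Errors accumulate quickly when the average report differs from the prior. An analyst can prevent this by checking densities and, with some probability, publishing an exaggerated version of a departure that would otherwise be suppressed.

The closest earlier result is the single-report bound of AS. Products of approximate posteriors appear in distributed computation (Neiswanger, Wang, and Xing (2014)), and Zhang, Duchi, and Wainwright (2013) bound the error from averaging estimates in smooth models. Wakayama and Banerjee (2026) obtain asymptotically correct evidence synthesis when an accumulated score discrepancy vanishes. Chen, Deb, and Ignatiadis (2026) bound empirical Bayes regret when estimates are only approximately normal. Here the hypothesis is instead a check on each realized posterior, which also determines what is published. I know of no earlier sharp rates for this problem. The selection effect resembles publication bias (Andrews and Kasy (2019)), although every study is published and every report is accurate.

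Several of the tools are borrowed. Conditional independence is not preserved under weak convergence (Hellwig (1996), Barbie and Gupta (2014)), and Section 3 adapts the device of hiding one variable in the digits of another from Shah and Peters (2020). It leaves the reader facing unknown correlation, as in de Oliveira, Ishii, and Lin (2021). Meckes and Meckes (2014) compare weak and strong metrics under log-concavity. Lemma 4 is a one-dimensional conductance inequality of the kind used by Lovász and Simonovits (1993). The repair uses the inverse probability weighting of Horvitz and Thompson (1952).

The results concern worst cases. The extremal posteriors have small ripples, smoother classes may behave better, and I do not compute constants suitable for calibrating $\tau$.

Section 2 gives the model and the main theorem. Sections 3, 4, and 5 treat unrestricted posteriors, selective reporting, and studies that always pass. Section 6 gives the repair. All proofs are in the Appendix.

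## 2. REGRET FROM A LITERATURE OF APPROXIMATE REPORTS

### 2.1. *Pooling the Reports*

A scalar parameter $\theta$ has central prior density $\pi^*$. Studies $j=1,\dots,k$ observe data $X_j$ that are independent given $\theta$, with densities $p_j(x|\theta)$. Study-specific nuisance parameters have been integrated out. Write $\mu_j$ for the posterior density of $\theta$ given $X_j$, and $\nu_j=N(m_j,\sigma_j^2)$ for the conventional report, where $m_j$ and $\sigma_j$ are functions of $X_j$. I use the same symbol for a distribution and its density.

**ASSUMPTION 1:** *The density $\pi^*$ is positive, and its first six derivatives are bounded in absolute value by $\pi^*/4$. For a fixed $\Lambda\ge1$ and nonrandom $s_j\in(0,1]$, we have $s_j/\Lambda\le\sigma_j\le s_j$.*

Thus the prior is diffuse relative to each study, as is a logistic prior with a large scale. Standard errors may differ arbitrarily across studies, but each is predictable up to a constant factor. A *literature* is a prior, a list of likelihoods, and a list of conventional reports satisfying Assumption 1.

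The SK metric can be written as
$$d_{\rm SK}(\mu,\nu)=\sup_{I\text{ an interval}}|\mu(I)-\nu(I)|$$
(AS, proof of Lemma 1). Study $j$ *passes* if $d_{\rm SK}(\mu_j,\nu_j)\le\tau$. Following Procedure 2 of AS, it reports $\hat\mu_j=\nu_j$ if it passes and $\hat\mu_j=\mu_j$ otherwise. The true and perceived pooled posteriors are
$$\mu\propto\pi^*\prod_j\frac{\mu_j}{\pi^*},\qquad \hat\mu\propto\pi^*\prod_j\frac{\hat\mu_j}{\pi^*}.$$
A literature is *always-passing* if each study passes with probability one.

### 2.2. *Expected Regret*

The audience is that of AS, Section 4.2. Losses take values in $[0,1]$, and their increasing and decreasing variations in $\theta$ are each at most one. Priors have density ratios to $\pi^*$ in $[\omega^{-1},\omega]$, with both variations at most $\omega-\omega^{-1}$. Each agent reweights $\hat\mu$ by her density ratio and acts optimally. Her regret is the resulting excess loss under her true posterior.

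Let $\mathcal R$ be the expectation, under the central prior, of the largest regret in the audience. Proposition 1 and Corollary 2 of AS imply that $\mathcal R\le4\omega^2\tau$ when $k=1$, and that for every $k$,
$$\mathcal R\le2\omega^2\,\mathrm E[d_{\rm TV}(\mu,\hat\mu)]. \tag{1}$$
The upper bounds below use (1), so they extend to all losses in $[0,1]$. The lower bounds use a single *interval agent*, who holds the central prior and has loss $1\{|a-\theta|>\delta\}$ for a fixed $\delta$.

**REMARK 1:** Some averaging over data is necessary. Under a flat prior, let $\mu_1=N(0,1)$ and let $\mu_2$ be $N(3u,1)$ truncated to $[2u,4u]$. For large $u$ both pass. The pooled normal report is centered at $3u/2$, whereas the pooled posterior is supported on $[2u,4u]$.

### 2.3. *The Breakdown Size*

For a class of literatures and $\varepsilon\in(0,1)$, the *breakdown size* $K(\tau,\varepsilon)$ is the smallest $k$ for which some literature in the class has $\mathcal R>\varepsilon$. Call a literature unimodal or log-concave if its posterior densities $\mu_j$ always have that shape.

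**THEOREM 1—Breakdown Size:** *Fix $\varepsilon\in(0,1)$. For all sufficiently small $\tau$, the breakdown size is as follows, with implied constants depending only on $\varepsilon$, $\omega$, and $\Lambda$.*

| | Unrestricted | Unimodal | Log-concave |
|---|---|---|---|
| All literatures | $2$ | $\asymp\tau^{-1/2}$ | $\asymp\tau^{-2/3}$ |
| Always-passing literatures | $2$ | $\asymp\tau^{-1}$ | $\asymp\tau^{-4/3}$ |

The orders do not depend on $\varepsilon$, so worst-case regret moves from near zero to near one over a constant-factor range of $k$. To protect a reader of $k$ unimodal studies, the threshold must be of order $k^{-2}$, rather than the $k^{-1/2}$ suggested by the initial guess.

From now on, $\gamma=1/2$ in the unimodal case and $\gamma=2/3$ in the log-concave case. Unless stated otherwise, constants $C$ depend only on $\Lambda$. The standard normal density is $\phi$.

**EXAMPLE—A Ripple:** For intuition, consider a posterior proportional to $\phi(\theta-m)\{1+A\sin(\theta/h)\}$. The ripple changes the density by order $A$, but the CDF by only order $Ah$. Log-concavity allows $A\asymp h^2$, so a passing posterior can have $A\asymp\tau^{2/3}$. If the ripple is damped near the mode, unimodality allows $A\asymp h$, and hence $A\asymp\tau^{1/2}$.

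## 3. FAILURE WITHOUT SHAPE RESTRICTIONS

Independence given $\theta$ appears to exclude biases shared across studies. If posteriors are known only up to a positive SK error, it does not.

**PROPOSITION 1—Hiding a Shared Nuisance Parameter:** *Let $\vartheta\sim\pi^*$ and $U\sim U[0,1]$ be independent, and let $X_1,\dots,X_k$ be independent given $(\vartheta,U)$, with densities. Suppose the law of $\vartheta$ given $X_j$ is within $\tau'$ of $\nu_j$ in SK. For every $h>0$, this model can be extended by a variable $\theta\sim\pi^*$ such that $|\theta-\vartheta|\le h$, the $X_j$ are independent given $\theta$ alone, and*
$$d_{\rm SK}(\mu_j,\nu_j)\le\tau'+h/\sigma_j.$$

**COROLLARY 1:** *For every $k\ge2$, $\tau>0$, and $\varepsilon\in(0,1/2)$, there is an always-passing literature in which an interval agent has expected regret above $1-\varepsilon$. This holds for every way of using the reports, even if she knows the likelihoods.*

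In the literature constructed, all $k$ reports are noisy copies of one estimate, so they are worth little more than one report. Yet the data from the first two studies almost reveal $\theta$.

## 4. THE COST OF SELECTIVE REPORTING

### 4.1. *A General Bound*

Let $H^2(\mu,\nu)=1-\int\sqrt{\mu\nu}$ be the squared Hellinger distance. The next bound applies to any reporting rules, including randomized ones.

**PROPOSITION 2—Noise and Bias:** *Suppose that $\mathrm E[\hat\mu_j(y)]\le(1+\epsilon_j)\pi^*(y)$ for almost every $y$. Then*
$$\mathrm E[d_{\rm TV}(\mu,\hat\mu)]\le2\Big(\sum_j\big\{2\,\mathrm E[H^2(\mu_j,\hat\mu_j)]+\epsilon_j\big\}\Big)^{1/2}.$$

Exact posteriors average to the prior, a property Kamenica and Gentzkow (2011) call Bayes plausibility. In the sum above, the error in an individual report is squared, but a failure of Bayes plausibility is not. Such a failure acts as a distortion of the prior that the reader applies once per study.

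### 4.2. *From Distribution Functions to Densities*

**LEMMA 1:** *Let $g$ be a unimodal or log-concave density with $d_{\rm SK}(g,\phi)\le\tau$. Put $\tilde g=\min\{g,\phi(0)\}$ in the unimodal case and $\tilde g=g$ in the log-concave case. For $\tau$ below an absolute constant:*

*(i) $\int(g-\tilde g)\le\tau$.*

*(ii) $|\tilde g(z)-\phi(z)|\le C(1+|z|)\tau^\gamma\phi(z)^{1-\gamma}$ whenever $\phi(z)\ge\tau^{3/4}$.*

*(iii) $\phi(z)\le g(z)+C\tau^\gamma\phi(z/3)$ for all $z$.*

Combining the lemma with Proposition 2 gives a guarantee for the AS procedure.

**PROPOSITION 3:** *In a unimodal or log-concave literature, $\mathrm E[d_{\rm TV}(\mu,\hat\mu)]\le C(k\tau^\gamma)^{1/2}$. The shape restriction is needed only for posteriors that pass.*

### 4.3. *Selection Attains the Bound*

**PROPOSITION 4:** *Fix either shape restriction and $\varepsilon\in(0,1)$. For all small $\tau$, there is a literature of that shape with $k\le C_\varepsilon\tau^{-\gamma}$ in which an interval agent has expected regret above $1-\varepsilon$. Every point estimate is exactly $N(\theta,1)$, and $d_{\rm SK}(\mu_j,\nu_j)\le C_0\tau$ always, for an absolute constant $C_0$.*

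**EXAMPLE—A Ripple, Continued:** Suppose each study observes a normal estimate and a binary signal whose probability ripples slightly with $\theta$. The rarer signal puts a large ripple in the posterior. The common signal puts in a small ripple of the opposite sign. In the pooled posterior these nearly cancel. If only the large ripples fail the check, however, only they are published, and the reader's log posterior acquires a spurious ripple of order $kA$.

## 5. LITERATURES IN WHICH EVERY STUDY PASSES

If every study passes, the average report is a mixture of normals and is therefore smooth. It may differ from the prior, but the difference changes little across the narrow range occupied by the pooled posterior. Exploiting this requires a local comparison of $\mu$ and $\hat\mu$ in place of Proposition 2.

**PROPOSITION 5:** *In an always-passing unimodal or log-concave literature,*
$$\mathrm E[d_{\rm TV}(\mu,\hat\mu)]\le C(k\tau^{2\gamma})^{1/4}.$$

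I do not claim that the outer exponents in Propositions 3 and 5 are sharp. The critical value of $k$ in Proposition 5 is sharp, even for a reader who may choose any pooling rule.

**PROPOSITION 6:** *Fix either shape restriction and $\varepsilon\in(0,1)$. For all small $\tau$, there are an interval agent and a family of always-passing literatures of that shape, with a common prior and a common size $k\le C_\varepsilon\tau^{-2\gamma}$, such that every rule mapping reports to actions has expected regret above $1-\varepsilon$ in some member of the family.*

**EXAMPLE—A Ripple, Continued:** Now let the bias of each estimate ripple with $\theta$. The p-p plot integrates over the ripple and shows an error of order $Ah$. But all studies share the same true $\theta$, so they share a bias of order $A$, which matters once $k\asymp A^{-2}$.

Applying Proposition 5 to the literature of Proposition 4 shows that regret is far from monotone in the threshold.

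**COROLLARY 2—Checking Can Be Worse Than Not Checking:** *In the literature of Proposition 4, $\mathcal R=0$ if analysts always report their posteriors, and $\mathcal R=O(\tau^{\gamma/4})$ if they always report the normal. If they follow the check with threshold $\tau$, then $\mathcal R>1-\varepsilon$.*

## 6. A PROCEDURE THAT SURVIVES POOLING

Proposition 2 calls for reports that are close in Hellinger distance and nearly Bayes plausible. Both can be arranged using only the realized posterior. Let $\nu_j^+=N(m_j,9\sigma_j^2)$.

---

**Procedure A: A density check with random audits.**

- **Choose** a tolerance $\eta\in(0,1/4]$ and an audit probability $q\in(0,1]$.
- **Check** whether $H(\mu_j,\nu_j)\le\eta$ and $(1-q)\nu_j\le\mu_j+\eta^2\nu_j^+$ everywhere.
- **Report** $\mu_j$ if the check fails. Otherwise, report
  - $\nu_j$ with probability $1-q$;
  - $\mu_j^\dagger\propto(\mu_j-(1-q)\nu_j)_+$ with probability $q$.

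---

Apart from truncation at zero, the audited report is $\nu_j+(\mu_j-\nu_j)/q$. It magnifies the departure from normality to compensate for the occasions on which that departure goes unreported.

**THEOREM 2—Pooling Under Random Audits:** *Under Procedure A, every report satisfies $H(\mu_j,\hat\mu_j)\le5\eta/q$. In every literature, with no shape restriction,*
$$\mathcal R\le C\omega^2\eta\sqrt{k/q}.$$

Procedure A therefore supports of order $q/\eta^2$ studies, while retaining a data-dependent choice of format. Its costs are that the analyst must evaluate a posterior density, and that an audited report is less accurate when read alone.

## APPENDIX: PROOFS

The upper bounds in Propositions 3 and 5 are trivial for $\tau$ bounded away from zero, so I take $\tau$ small.

**PROOF OF THEOREM 1:** The first column follows from the single-report bound and Corollary 1. The rest of the first row follows from (1) and Propositions 3 and 4. The rest of the second follows from (1) and Propositions 5 and 6. *Q.E.D.*

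**PROOF OF PROPOSITION 1:** Partition the line into cells of length $h$ and draw $\theta\sim\pi^*$. Its conditional quantile within its cell is uniform and independent of the cell. Split the binary digits of this quantile into two independent uniforms. Call one $U$, and use the other to draw $\vartheta$ from $\pi^*$ restricted to the same cell. Then $(\vartheta,U)$ has the required law and is a function of $\theta$. Generating the data from $(\vartheta,U)$ makes them independent given $\theta$.

For an interval $I$, the probability $\mu_j(I)$ lies between the conditional probabilities that $\vartheta$ belongs to $I$ shrunk and enlarged by $h$ at each end. Either change alters the $\nu_j$-probability by at most $2h\phi(0)/\sigma_j\le h/\sigma_j$. *Q.E.D.*

**PROOF OF COROLLARY 1:** Let $\pi^*$ be logistic with a large scale and CDF $\Pi$. Let $U$ encode independent $W\sim N(0,1)$ and $V$ uniform on the integers modulo $n$. With independent standard normals $Z_j$, set
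$$Y=\vartheta+\sqrt{1-\varepsilon^2}\,W,\qquad Y_j=Y+\varepsilon Z_j,\qquad \nu_j=N(Y_j,1).$$
Study $j$ observes $Y_j$. Study 1 also observes $V$, and study 2 also observes $V+\lfloor n\Pi(\vartheta)\rfloor$ modulo $n$. Each extra observation is independent of $(\vartheta,Y_j)$. The posterior for $\vartheta$ is thus proportional to $\pi^*(\vartheta)\phi(Y_j-\vartheta)$, which is within $\tau/2$ of $\nu_j$ for a large enough scale.

Apply Proposition 1 with $\delta<\varepsilon/4$ and $h\le\min\{\tau,\delta\}/2$. Every study then passes.

For a large scale, the density of $\vartheta$ given $Y$ is at most one. Any action based on the reports is therefore within $\delta$ of $\theta$ with probability at most $2(\delta+h)\le3\delta$. The full data reveal $\lfloor n\Pi(\vartheta)\rfloor$, which for large $n$ locates $\vartheta$ within $\delta/2$ with probability at least $1-\delta$. Expected regret is at least $1-4\delta$. *Q.E.D.*

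**PROOF OF PROPOSITION 2:** Include any randomization in $X_j$, and let $P_j$ be its marginal law. Define
$$a_j=\frac{\mu_j}{\pi^*},\qquad b_j=\frac{\hat\mu_j}{(1+\epsilon_j)\pi^*},\qquad a=\prod_ja_j,\qquad b=\prod_jb_j.$$
Norms are taken under $\pi^*\otimes P_1\otimes\cdots\otimes P_k$, with respect to which $(\theta,X)$ has density $a$. For given data, normalizing $a\pi^*$ and $b\pi^*$ gives $\mu$ and $\hat\mu$, so $d_{\rm TV}(\mu,\hat\mu)\le\int|a-b|\pi^*/\int a\pi^*$. Since $\int a_j\,dP_j\le1$ and $\int b_j\,dP_j\le1$ for almost every $\theta$, Cauchy–Schwarz gives
$$\mathrm E[d_{\rm TV}(\mu,\hat\mu)]\le\|a-b\|_1\le2\|\sqrt a-\sqrt b\|_2.$$

Let $\alpha_j(\theta)=\int\sqrt{a_jb_j}\,dP_j\in[0,1]$. Then
$$\int\alpha_j\pi^*=\frac{1-\mathrm E[H^2(\mu_j,\hat\mu_j)]}{\sqrt{1+\epsilon_j}}\ge1-\mathrm E[H^2(\mu_j,\hat\mu_j)]-\epsilon_j/2.$$
The result follows from
$$\|\sqrt a-\sqrt b\|_2^2\le2\int\Big(1-\prod_j\alpha_j\Big)\pi^*\le2\sum_j\int(1-\alpha_j)\pi^*.$$
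*Q.E.D.*

**PROOF OF LEMMA 1:** The set $I=\{g>\phi(0)\}$ is an interval, so $\int(g-\tilde g)\le\int_I(g-\phi)\le\tau$. This proves (i).

For (ii), fix $z$ and put $h=(\tau/\phi(z))^{1-\gamma}$ and $\rho=(\tau/\phi(z))^\gamma$. Uniformly over the allowed $z$, we have $(1+|z|)h\to0$. On $[z-3h,z+3h]$, therefore, $\phi(y)/\phi(z)=1+O((1+|z|)h)$. Since $\tau=\rho h\phi(z)$, every subinterval of length $h$ contains a point where $g/\phi\ge1-2\rho$ and a point where $g/\phi\le1+2\rho$.

In the unimodal case $\rho=h$. Taking points of the first kind on both sides of $z$ gives the lower bound for $g(z)$, and hence for $\tilde g(z)$. For the upper bound, assume by symmetry that $z\ge0$. If $z\le h$, use $\tilde g(z)\le\phi(0)$. Otherwise take $y\in[z-h,z]$ of the second kind. Unimodality and the lower bound at zero give
$$(1+2\rho)\phi(y)\ge g(y)\ge\min\{g(0),g(z)\}\ge(1-C\sqrt\tau)\tilde g(z).$$
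This suffices because $\sqrt\tau\le h$.

In the log-concave case $\rho=h^2$. Put $\ell=\log(g/\phi)$, so that $\ell(y)-y^2/2$ is concave. Points of the first kind on both sides of $y$ give $\ell(y)\ge\log(1-2\rho)-h^2/2\ge-C\rho$ whenever $|y-z|\le2h$. A point $y\in[z,z+h]$ of the second kind then gives
$$\ell(z)\le2\ell(y)-\ell(2y-z)+h^2\le C\rho.$$

Part (iii) follows from (ii) where $\phi\ge\tau^{3/4}$. Elsewhere, $\phi\le\tau^{2/3}\phi^{1/9}$. *Q.E.D.*

**LEMMA 2:** *If $\mu_j([m_j-\sigma_j,m_j+\sigma_j])\ge1/4$ on an event $\mathcal B$, then $\mathrm E[1_{\mathcal B}\,\nu_j^+(y)]\le C\pi^*(y)$ for every $y$.*

**PROOF:** Let $y_n=y+2ns_j$ and $\mathcal B_n=\mathcal B\cap\{|m_j-y_n|\le s_j\}$ for $n\in\mathbb Z$. On $\mathcal B_n$, the posterior gives mass at least $1/4$ to $[y_n-2s_j,y_n+2s_j]$. Since $\mathrm E[\mu_j]=\pi^*$, Assumption 1 gives $\Pr(\mathcal B_n)\le Cs_je^{|n|}\pi^*(y)$. On the same event, $\nu_j^+(y)\le Cs_j^{-1}e^{-n^2/18}$. Sum over $n$. *Q.E.D.*

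**PROOF OF PROPOSITION 3:** When study $j$ passes, Lemma 1(iii) gives $\nu_j\le\mu_j+C\tau^\gamma\nu_j^+$. Thus $H^2(\mu_j,\hat\mu_j)\le d_{\rm TV}(\mu_j,\hat\mu_j)\le C\tau^\gamma$. By Lemma 2, Proposition 2 applies with $\epsilon_j=C\tau^\gamma$. *Q.E.D.*

For Propositions 4 and 6, let $\pi^*$ be logistic with scale $\tau^{-2}$. It satisfies Assumption 1, and $|(\log\pi^*)'|\le\tau^2$ and $-\tau^4\le(\log\pi^*)''\le0$.

**LEMMA 3:** *Fix $B\ge1$ and let $\tau\le h\le1$. Suppose that*

- *$|\psi|,|\psi'|,|\psi''|\le B$;*
- *$|c|\le1$, $|c'|\le B/h$, $|c''|\le B/h^2$, and $|\int_Ic|\le Bh$ for every interval $I$.*

*Put $\zeta(\theta)=Ac(\theta)\psi(x-\theta)$, $\nu_x=N(x,1)$, and $\mu_x\propto\pi^*\nu_x(1+\zeta)$. For $a$ and $\tau$ small depending on $B$, the density $\mu_x$ is log-concave if $|A|\le ah^2$. It is unimodal if $|A|\le ah$ and $\psi(0)=0$. In both cases, uniformly over $x$ and intervals $I$,*
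$$\mu_x(I)-\nu_x(I)=\int_I\zeta\nu_x+O_B\big(\tau^2+|A|h\,\nu_x(I)\big)=O_B(|A|h+\tau^2). \tag{2}$$

**PROOF:** For small $a$ we have $|\zeta|\le1/2$, so $(\log\mu_x)''\le-1+2|\zeta''|$. In the first case $|\zeta''|\le C_Ba$, which gives log-concavity.

In the second case put $u=x-\theta$. Since $|\psi(u)|\le B|u|$, we have $|\zeta'|\le C_Ba(|u|+h)$. Hence $(\log\mu_x)'$ has the sign of $u$ when $|u|\ge h$. When $|u|\le h$, again $|\zeta''|\le C_Ba$, so $\log\mu_x$ is concave there. This gives unimodality.

Integration by parts against an antiderivative of $c$ gives $|\int_I\zeta\nu_x|\le C_B|A|h$, including for $I=\mathbb R$. Replacing $\pi^*(\theta)/\pi^*(x)$ by one changes unnormalized masses by $O(\tau^2)$. Normalizing gives (2). *Q.E.D.*

**PROOF OF PROPOSITION 4:** Set $h=b\tau^{1-\gamma}$ and $A=ah^{\gamma/(1-\gamma)}$. Each study observes $Y_j\sim N(\theta,1)$ and $S_j\in\{0,1\}$, where
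$$\Pr(S_j=1\mid Y_j,\theta)=p\{1+Ac(\theta)\psi(Y_j-\theta)\}.$$
Its conventional report is $N(Y_j,1)$. I choose absolute constants $a,b,p$ in that order, then a large $M$, and then let $\tau\to0$.

In the log-concave case take $k=\lceil M^2/h^2\rceil$, $\psi=1$, and $c(\theta)=\sin(\theta/h)$.

In the unimodal case take $k=\lceil M^3/A\rceil$, $\psi=\sin^2$, and $c(\theta)=\sin(\theta/h)\chi(\theta/D)$. Here $D\in[M/\sqrt k,2M/\sqrt k]$ is a multiple of $2\pi h$. The function $\chi$ is smooth, even, and 1-periodic. It equals one on $[0,1/M]$, equals zero on $[2/M,1/2]$, and decreases in between. Both $D$ and $h/D$ tend to zero. Since $c$ is odd and $D$-periodic, it integrates to zero over a period, and integration by parts gives $|\int_Ic|\le4h$.

In both cases $k\asymp\tau^{-\gamma}$, and Lemma 3 applies with $B=4$. The amplitude is $A$ if $S_j=1$ and $-pA/(1-p)$ if $S_j=0$. Choose $a$ small enough to give the required shape.

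There is an interval of length $\pi h$ on which $Y_j-\theta\in[1,2]$ and $c(\theta)=|\sin(\theta/h)|$. By (2), the SK distance is therefore at least a constant times $Ah=ab^{1/(1-\gamma)}\tau$ when $S_j=1$. Choose $b$ large enough that these studies fail. Then choose $p\le1/2$ small enough that studies with $S_j=0$ pass. Equation (2) also gives the bound $C_0\tau$.

Let $\delta=\sqrt{M/k}$. The sample mean satisfies $\Pr(|\bar Y-\theta|>\delta)\le1/M$, so the full-data risk is at most $1/M$. It remains to show that the reader is usually wrong. Work on the event $|\bar Y-\theta|\le\delta$, and put $N=\sum_jS_j$. The perceived density at $y$ is proportional to
$$e^{-k(y-\bar Y)^2/2}\left(\frac{\pi^*(y)}{\pi^*(\bar Y)}\right)^{1-k+N}\prod_{j:S_j=1}\{1+Ac(y)\psi(Y_j-y)\}. \tag{3}$$
The reader chooses an interval of length $2\delta$ that maximizes the integral of (3).

*Log-concave case.* With probability tending to one, $N\ge pk/4$. For small $a$, the logarithm of (3) has second derivative in $[-2k,0)$. Its derivative at the true $\theta$ has magnitude at least
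$$k\{pah|\cos(\theta/h)|/8-2\delta\}.$$
The reader's interval contains the mode. It can thus contain $\theta$ only if this magnitude is at most $4k\delta$, which requires $|\cos(\theta/h)|\le48/(pa\sqrt M)$. The prior varies by less than a factor of two over a period, so this event has probability $O(M^{-1/2})$.

*Unimodal case.* Off the support of $\chi(\cdot/D)$, expression (3) is at most two. An interval avoiding that support therefore has mass at most $4\delta$.

Let $y_0\in D\mathbb Z$ be nearest to $\bar Y$, and let
$$J=\{y:|y-y_0|\le D/M,\ \sin(y/h)\ge1/2\}.$$
This set lies in $[y_0-\delta,y_0+\delta]$ and has length at least $1/(2\sqrt k)$. Its points are within $D$ of $\bar Y$ and within $2D$ of $\theta$.

The function $\psi$ is Lipschitz and $\int\psi\phi>0.4$. By Chebyshev's inequality, with probability tending to one, $\sum_jS_j\psi(Y_j-y)\ge pk/4$ for all $y\in J$. Using $\log(1+x)\ge x/2$ on $[0,1]$, expression (3) is then at least $\exp(pM^3/16-2M^2-1)$ on $J$.

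For large $M$, the mass of $J$ exceeds $4\delta$, so the reader's interval meets the support of $\chi(\cdot/D)$. It can contain $\theta$ only if $\theta$ is within $4D/\sqrt M$ of $D\mathbb Z$. This has probability $O(M^{-1/2})$.

In both cases expected regret is at least $1-O(M^{-1/2})-o(1)$. *Q.E.D.*

Proposition 5 needs two lemmas. The first reduces total variation to local density ratios.

**LEMMA 4:** *Let $r=s/\Lambda$, and let $\nu$ be a density with $1/(2s^2)\le-(\log\nu)''\le2/r^2$. For any density $\mu=f\nu$,*
$$d_{\rm TV}(\mu,\nu)\le\frac Cr\int_{-r}^r\int\left(1-\frac{f(y+t)}{f(y)}\right)_+\mu(y)\,dy\,dt.$$

**PROOF:** Define
$$\mathcal E=\frac1r\iint_{|y-y'|\le r}|f(y)-f(y')|\min\{\nu(y),\nu(y')\}\,dy\,dy'.$$
By symmetry, $\mathcal E$ is at most $2/r$ times the double integral in the statement. Also $d_{\rm TV}(\mu,\nu)\le\int|f-c|\nu$ for every constant $c$. It suffices to find $c$ with $\int|f-c|\nu\le C\mathcal E$.

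Place the mode of $\nu$ at zero. The curvature bounds give $\nu\ge\nu(0)/e\ge1/(Cs)$ on $[-r,r]$. For $y\ge0$, they also give $\int_y^\infty\nu\le Cs\,\nu(y)$, and $\nu(y)\le e\,\nu(y')$ for all $y'\in[y-r,y]$.

Let $\bar f(y)=r^{-1}\int_{y-r}^yf$. Then $\int_0^\infty|f-\bar f|\nu\le C\mathcal E$. Almost everywhere,
$$r|\bar f'(y)|\le\frac1r\int_{y-r}^y\big\{|f(y)-f(y')|+|f(y')-f(y-r)|\big\}dy',$$
so $r\int_0^\infty|\bar f'|\nu\le C\mathcal E$. By Fubini's theorem,
$$\int_0^\infty|\bar f-\bar f(0)|\nu\le Cs\int_0^\infty|\bar f'|\nu\le C\mathcal E.$$
Thus $\int_0^\infty|f-c_+|\nu\le C\mathcal E$ for $c_+=\bar f(0)$. Symmetrically, $\int_{-\infty}^0|f-c_-|\nu\le C\mathcal E$ for $c_-=r^{-1}\int_0^rf$. Finally, $|c_--c_+|\le r^{-1}\int_0^r|f-c_+|\le C\mathcal E$. *Q.E.D.*

**LEMMA 5:** *If study $j$ passes with probability one, then $\beta_j=\pi^*-\mathrm E[\nu_j]$ satisfies $\int|\beta_j'|\le C\tau^{2/3}/s_j$.*

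**PROOF:** Rescale so that $s_j=1$, which preserves the bounds on the prior. Norms here are Lebesgue norms. Both $\pi^*$ and every $\nu_j$ have sixth derivative bounded in $L^1$, so $\|\beta_j^{(6)}\|_1\le C$.

Take a smooth kernel $\kappa$ supported on $[-1,1]$, with integral one and vanishing moments of orders one through four. Put $\kappa_b(y)=\kappa(y/b)/b$ for $b\le1$. Taylor's theorem gives $\|\beta_j'-\kappa_b*\beta_j'\|_1\le Cb^5$.

Next, $\kappa_b*\beta_j'=\mathrm E[\kappa_b'*(\mu_j-\nu_j)]$. Integration by parts gives $|\kappa_b'*(\mu_j-\nu_j)|\le C\tau/b^2$. With $R=\sqrt{2\log(1/\tau)}$, the mass of $\mu_j+\nu_j$ outside $[m_j-R,m_j+R]$ is at most $3\tau$. Hence $\|\kappa_b*\beta_j'\|_1\le CR\tau/b^2$. Choosing $b=\tau^{1/7}$ gives $\|\beta_j'\|_1\le CR\tau^{5/7}\le C\tau^{2/3}$. *Q.E.D.*

**PROOF OF PROPOSITION 5:** We may assume $k\tau^{2\gamma}\le1$. Let $s^{-2}=\sum_js_j^{-2}$ and $w_j=s/s_j$, so that $w_j\le1$ and $\sum_jw_j\le\sqrt k$. We have
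$$-(\log\hat\mu)''=\sum_j\sigma_j^{-2}+(k-1)(\log\pi^*)''.$$
Since $|(\log\pi^*)''|\le1/2$ and $k\le s^{-2}$, Lemma 4 applies to $\hat\mu$.

Put $f_j=\mu_j/\nu_j$, so that $\mu/\hat\mu\propto\prod_jf_j$. Given the data, the true $\theta$ has density $\mu$. It therefore suffices to bound
$$\mathrm E\Big[\Big(1-\prod_j\frac{f_j(\theta+t)}{f_j(\theta)}\Big)_+\Big] \tag{4}$$
uniformly over nonrandom $|t|\le s/\Lambda$.

*Decomposition.* For study $j$, write $z=(\theta-m_j)/\sigma_j$ and $v=t/\sigma_j$, so $|v|\le w_j$. Let $g$ be the density of $z$ given $X_j$. Take $\tilde g$ from Lemma 1 and put $G=\tilde g/\phi$. Let $\iota=\tau$ in the unimodal case and $\iota=0$ in the log-concave case, so that $\int(g-\tilde g)\le\iota$.

Choose $Z>0$ with $\phi(Z)=\tau^{0.7}$. For small $\tau$, we have $\phi(Z-1)\le\tau^{2/3}$ and $\phi(Z+1)\ge\tau^{3/4}$. Lemma 1(ii) thus applies on $[-Z-1,Z+1]$ and gives $|G-1|\le1/4$ there. Define
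$$Q_j=G(z+v)/G(z),\qquad \xi_j=(Q_j-1)1\{|z|\le Z\}.$$
The $j$th factor in (4) is at least $Q_j\tilde g(z)/g(z)$. Use $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The integrand in (4) is then at most
$$\sum_j\left\{1-\frac{\tilde g(z)}{g(z)}+(1-Q_j)_+1\{|z|>Z\}+\xi_j^2\right\}+\Big|\sum_j\xi_j\Big|. \tag{5}$$

Put $\Delta_j=w_j\tau^\gamma+\iota$. I show that each of the three terms in braces has expectation at most $C\Delta_j$, as does $|\mathrm E[\xi_j|\theta]|$. For the first term, the expectation is at most $\iota$.

*Tails.* The function $\tilde g$ is unimodal and smaller at $\pm(Z-1)$ than at zero, so it is monotone beyond those points. Hence
$$\int_{|z|>Z}|\tilde g(z+v)-\tilde g(z)|\,dz\le C|v|\tau^{2/3}, \tag{6}$$
and the same holds for $\phi$. Also,
$$(1-Q_j)_+\le\left(1-\frac{\tilde g(z+v)}{\tilde g(z)}\right)_++\min\{1,|vz|\}.$$
By (6), the first part contributes at most $C\Delta_j$ on $|z|>Z$.

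For the second part, the superlevel sets of $\min\{1,|vz|\}1\{|z|>Z\}$ are complements of intervals. Its $g$-integral is therefore at most $2|v|\phi(Z)+\tau$, which suffices in the unimodal case. In the log-concave case, $g(z)\le C\phi(Z)2^{-(|z|-Z)/Z}$ for $|z|>Z$. The integral is then at most $C|v|Z^2\phi(Z)\le C|v|\tau^{2/3}$.

*Second moments.* On $[n-1,n+2]\cap[-Z-1,Z+1]$, the function $\log\tilde g$ is unimodal with oscillation at most $C(1+|n|)$. Its variation is at most twice its oscillation. So $\log G$, and hence $G$, has variation at most $C(1+|n|)$ there. On $J_n=[n,n+1]\cap[-Z,Z]$, this and Lemma 1(ii) give
$$\int_{J_n}|G(z+v)-G(z)|\,dz\le C|v|(1+|n|),\qquad \sup_{J_n}|G(z+v)-G(z)|\phi(z)\le C\tau^\gamma e^{-n^2/10}.$$
Multiplying and summing over $n$ gives $\int\xi_j^2\tilde g\le C|v|\tau^\gamma$. Since $|\xi_j|\le1$, we obtain $\mathrm E[\xi_j^2]\le C\Delta_j$.

*Conditional means.* Write $d=\tilde g-\phi$. For $|z|\le Z$,
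$$\tilde g(z)\xi_j=d(z+v)-d(z)+\left(\frac{\phi(z)}{\phi(z+v)}-1\right)d(z+v).$$
By Lemma 1(ii), the last term has $L^1$ norm at most $C|v|\tau^\gamma$ on this range. Extending $d(z+v)-d(z)$ to the whole line costs at most $C|v|\tau^{2/3}$, by (6). Replacing $\tilde g$ by $g$ costs at most $3\iota$. In the original units, therefore, the function $\theta\mapsto\mu_j(\theta)\xi_j$ is within $C\Delta_j$ in $L^1$ of
$$(\mu_j-\nu_j)(\theta+t)-(\mu_j-\nu_j)(\theta).$$
Integrate both functions over the marginal law of $X_j$. The first becomes $\pi^*(\theta)\mathrm E[\xi_j|\theta]$ by Bayes's rule. The second becomes $\beta_j(\theta+t)-\beta_j(\theta)$, whose $L^1$ norm is at most $Cw_j\tau^{2/3}$ by Lemma 5. Thus $\mathrm E|\mathrm E[\xi_j|\theta]|\le C\Delta_j$.

*Conclusion.* The $\xi_j$ are independent given $\theta$, so
$$\mathrm E\Big|\sum_j\xi_j\Big|\le\Big(\sum_j\mathrm E[\xi_j^2]\Big)^{1/2}+\sum_j\mathrm E\big|\mathrm E[\xi_j|\theta]\big|.$$
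Finally, $\sum_j\Delta_j\le\sqrt k\,\tau^\gamma+k\iota\le2\sqrt k\,\tau^\gamma$. The expectation of (5) is therefore at most $C(k\tau^{2\gamma})^{1/4}$. *Q.E.D.*

**PROOF OF PROPOSITION 6:** Fix a large $M$ and let $\psi(u)=M\sin(u/M)$. Put $h=\tau^{1-\gamma}$, $A=a\tau^\gamma$, $k=\lceil M^2/A^2\rceil$, and $\delta=A/\sqrt M$. Index the family by a phase $\varphi\in[0,2\pi]$, and set
$$b(\theta)=A\cos(\theta/h+\varphi),\qquad p_j(x|\theta)=\phi(x-\theta)\{1+b(\theta)\psi(x-\theta)\}.$$
This is a density because $\psi$ is odd and $AM\le1/2$ for small $\tau$. Let $\nu_j=N(X_j,1)$. By Lemma 3 with $B=M$, a small enough $a=a(M)\le1/2$ gives the required shape and makes every study pass.

The mean of $X_j$ is $T(\theta)=\theta+e^{-1/(2M^2)}b(\theta)$, its variance is at most one, and $T'\ge1/2$. By Chebyshev's inequality, $T^{-1}(\bar X)$ has risk at most $4/(k\delta^2)\le4/M$. This bounds the full-data risk.

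Next compare $p_j(\cdot|\theta)$ with $N(\theta+b(\theta),1)$. We have
$$|\psi(u)-u|\le|u|^3/M^2,\qquad |e^{bu-b^2/2}-1-bu|\le CA^2(1+u^2)e^{|u|}.$$
Since $1+b\psi\ge1/2$, the squared Hellinger distance between the two laws is at most $C(A^2/M^4+A^4)$. Their $k$-fold products are thus within $C(1/M+MA)$ in total variation.

Draw $\varphi$ uniformly. Then $b=b(\theta)$ is independent of $\theta$ and has the arcsine law on $[-A,A]$. In the normal model, the data depend on $(\theta,b)$ only through $\theta+b$. Given this sum, the law of $b$ has density at most two relative to the arcsine law, because the prior is nearly flat. The arcsine law gives every interval of length $2\delta$ probability at most $C\sqrt{\delta/A}=CM^{-1/4}$.

Averaged over $\varphi$, every rule is therefore within $\delta$ of $\theta$ with probability at most $C(M^{-1/4}+MA)$ in the original model. For some $\varphi$, its expected regret is at least $1-C(M^{-1/4}+MA)$. Take $M$ large and then $\tau$ small. *Q.E.D.*

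**PROOF OF COROLLARY 2:** The literature is always-passing at threshold $C_0\tau$ and has $k=O(\tau^{-\gamma})$. Proposition 5 and (1) give the claim for normal reports. Exact reports give $\hat\mu=\mu$, and the last claim is Proposition 4. *Q.E.D.*

**PROOF OF THEOREM 2:** Failing studies report exactly, so consider one that passes the check. Put $\mu^\circ=(\nu_j+(\mu_j-\nu_j)/q)_+$. For every $x\ge0$,
$$\Big|\sqrt{(1+(x-1)/q)_+}-1\Big|\le\frac2q\,|\sqrt x-1|.$$
For $x\ge1$ this follows from concavity. For $x<1$ the left side is at most $(1-x)/q$.

Hence $\|\sqrt{\mu^\circ}-\sqrt{\nu_j}\|_2\le(2/q)\|\sqrt{\mu_j}-\sqrt{\nu_j}\|_2$. Normalizing $\mu^\circ$ to $\mu_j^\dagger$ at most doubles the left side, so $H(\mu_j^\dagger,\mu_j)\le5\eta/q$. This proves the first claim and gives $\mathrm E[H^2(\mu_j,\hat\mu_j)]\le26\eta^2/q$.

Since $\int(\mu_j-(1-q)\nu_j)_+\ge q$, the report averaged over the audit satisfies
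$$(1-q)\nu_j+q\mu_j^\dagger\le\max\{\mu_j,(1-q)\nu_j\}\le\mu_j+\eta^2\nu_j^+.$$
Also $d_{\rm TV}(\mu_j,\nu_j)\le\sqrt2/4$, so Lemma 2 applies to the event of passing. Proposition 2 therefore holds with $\epsilon_j=C\eta^2$, and (1) completes the proof. *Q.E.D.*
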